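\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{The Least Rank of a Lexicographical Representation\\ of a Face of an Infinite-dimensional Convex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gorokhovik proved that every proper face of a convex set is exposed by a linearly ordered family of affine functions. We determine how long this family has to be for a closed face of a closed convex set in a separable Banach space. The answer is given by the height of a partial order defined directly from the set and the face. Either this height is a countable ordinal and equals the least order type of an exposing family, or every exposing family contains a copy of the real line and of every linear order of cardinality at most $\aleph_1$. Every nonzero countable ordinal, and the second alternative as well, occurs at an extreme point of a compact convex set. For arbitrary faces of closed convex sets in arbitrary Banach spaces we characterize the existence of a well-ordered exposing family.
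\end{abstract}

\section{Introduction}

All vector spaces below are real. Linear and affine functions are not assumed to be continuous, even when the space carries a norm. We write $\N=\{1,2,\ldots\}$, and denote the first uncountable ordinal by $\omega_1$ and the cardinality of $\R$ by $\mathfrak c$. Finite sets count as countable.

Let $Q$ be a convex set in a vector space $X$. A convex set $F\subset Q$ is a \textit{face} of $Q$ if the conditions $x,y\in Q$, $0<t<1$, $tx+(1-t)y\in F$ force $x,y\in F$. The face is \textit{proper} if $\varnothing\ne F\ne Q$.

A family $\cF$ of affine functions on $X$, linearly ordered by a relation $\prec$, is a \textit{cortege} \cite{GS,Gor} if it has two properties. First, each $f\in\cF$ maps the set of common zeros of its predecessors onto $\R$. Second, if not all members of $\cF$ vanish at a point $x$, then there is a first one, denoted by $f_x$, which does not. The associated \textit{step-affine function} is $u(x):=f_x(x)$, with $u(x):=0$ when all members vanish at $x$. The \textit{rank} of $\cF$, and of $u$, is the order type of $\cF$.

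\begin{definition}
A cortege \textit{exposes} a subset $F$ of $Q$ if its step-affine function $u$ is nonnegative on $Q$ and $F=\{x\in Q\mid u(x)=0\}$. A proper face is \textit{transfinitely exposed} if some well-ordered cortege exposes it.
\end{definition}

Mart\'inez-Legaz \cite{ML} showed that in finite dimensions every proper face is exposed by a finite cortege. D\'iaz Mill\'an and Roshchina \cite{DR} asked for an infinite-dimensional version, and Gorokhovik \cite{Gor} gave one: \textit{every proper face of a convex set in any vector space is exposed by a cortege, and every nonempty set exposed by a cortege is a face.} He also stated this result in terms of generalized semispaces and of compatible total preorders. It rests on the structure theory of ordered vector spaces and semispaces \cite{HW,Klee,GS}. More recently, Scott \cite{Scott} characterized faces by preorders which need not be total, and by maps into ordered vector spaces.

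The cortege in \cite{Gor} comes from the Kuratowski--Zorn lemma, and its rank is not controlled. In particular, it need not have a first element, so it need not describe a process of successive minimization. In finite dimensions the least number of steps in such a process is studied in conic optimization under the name of singularity degree \cite{DW}. In infinite dimensions the closest results known to us are the following. Moore \cite{Moore} investigated semispaces represented by continuous functionals. In a separable normed space a cone with pointed closure has a strictly positive continuous functional (see \cite{vD}), which is a sufficient condition for rank one. Choquet, Corson and Klee \cite{CCK} found a compact convex set in a product of lines with no algebraically exposed point.

We compute the least rank by means of the following notion. It is an adaptation of the classical relation ``infinitely smaller than'' from the theory of ordered vector spaces \cite{HW}.

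\begin{definition}
Let $F$ be a proper face of $Q$, let $a\in F$, and put
$$K:=\{t(q-r)\mid t\ge0,\ q\in Q,\ r\in F\}.$$
For $x,y\in Q$ write $x\ll y$ if $(y-a)-n(x-a)\in K$ for all $n\in\N$. Define
$$Q_0:=Q,\qquad Q_{\alpha+1}:=\{x\in Q_\alpha\mid x\ll y\text{ for some }y\in Q_\alpha\},\qquad Q_\lambda:=\bigcap_{\alpha<\lambda}Q_\alpha$$
for limit ordinals $\lambda$. The \textit{height} $h(Q,F)$ is the least ordinal $\alpha$ with $Q_\alpha=F$. If there is none, $h(Q,F):=\infty$.
\end{definition}

The convex cone $K$ contains $F-F$, so the choice of $a$ is immaterial. The definition involves neither functionals nor a topology. We call a linearly ordered set \textit{universal} if it contains order-isomorphic copies of $\R$ and of every linear order of cardinality at most $\aleph_1$.

Our main result (Theorem \ref{main}) concerns a closed proper face of a closed convex set in a separable Banach space. It says that either $h(Q,F)$ is a countable ordinal and is exactly the least rank of an exposing cortege, or $h(Q,F)=\infty$ and all exposing corteges are universal. This gives the three characterizations of \cite{Gor} with optimal rank (Theorem \ref{three}), and shows that exposure in $m$ steps can be tested on $m+1$ points at a time (Corollary \ref{finite}). Without separability, and for faces which need not be closed, we characterize transfinite exposure (Theorem \ref{criterion}) and the sets all of whose proper faces are transfinitely exposed (Corollary \ref{acc}). Section \ref{examples} shows that all the heights allowed by Theorem \ref{main} occur, and that completeness, separability and closedness of the face are each needed in it.

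\section{Some properties of faces and of exposing corteges}

In this section $X$ is an arbitrary vector space. From now on $F$ is a proper face of a convex set $Q\subset X$, and after a translation we assume that $a=0\in F$. Write $x\le y$ if $y-x\in K$. This preorder is compatible with addition and with multiplication by positive numbers. We have $q\ge0$ for $q\in Q$ and $r\le0$ for $r\in F$, and $x\ll y$ means that $nx\le y$ for all $n$. Since $Q-F$ is convex and contains $0$,
\begin{equation}\label{cone}
K=\bigcup_{m\in\N}m(Q-F).
\end{equation}
For a face $H\supset F$ of $Q$, let $N(H)$ be the set of linear functions on $X$ which are nonnegative on $H$ and vanish on $F$. Let $Q_\infty$ be the eventual value of the decreasing family $(Q_\alpha)$.

\begin{proposition}\label{basic}
Let $H\supset F$ be a face of $Q$.

$(i)$ If $x\in Q$, $y\in H$, $t>0$ and $x\le ty$, then $x\in H$ and $l(x)\le t\,l(y)$ for all $l\in N(H)$.

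$(ii)$ The relation $\ll$ is transitive, and $x\ll x$ if and only if $x\in F$.

$(iii)$ We have $h(Q,F)=\infty$ if and only if $Q\setminus F$ contains an infinite chain $x_1\ll x_2\ll\cdots$. For $m\in\N$ we have $h(Q,F)>m$ if and only if $Q\setminus F$ contains a chain $x_0\ll\cdots\ll x_m$.
\end{proposition}

\begin{proof}
$(i)$ Write $ty-x=m(q-r)$ as in \eqref{cone}. Then
$$\frac{x+mq+t\cdot0}{1+m+t}=\frac{ty+mr+1\cdot0}{1+m+t}\in H,$$
and $x\in H$ because $H$ is a face. Moreover, $mq=ty-x+mr\le ty$, so $q\in H$ by what was just proved. Hence $t\,l(y)-l(x)=m\,l(q)\ge0$.

$(ii)$ If $x\ll y\ll z$, then $nx\le y\le z$. If $x\in F$, then $nx\le0\le x$. If $x\ll x$, then $x\le0$, and $x\in F$ by $(i)$.

$(iii)$ By $(ii)$, every $Q_\alpha$ contains $F$. By $(i)$, if $x\notin F$ and $x\ll y$, then $y\notin F$. Thus any point of $Q_\infty\setminus F$ starts an infinite chain in $Q_\infty\setminus F$. Conversely, by transfinite induction all terms of an infinite chain lie in every $Q_\alpha$. Finally, induction on $m$ shows that $Q_m$ consists of the initial points of chains $x_0\ll\cdots\ll x_m$ in $Q$.
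\end{proof}

For a cortege of linear functions the set $\{u\ge0\}$ is a convex cone. If $u(x)>0$ and $u(y)>0$, then
\begin{equation}\label{priority}
f_y\prec f_x\quad\Longleftrightarrow\quad u(y-nx)\ge0\ \text{ for all }n\in\N.
\end{equation}
Indeed, if $f_y\prec f_x$, then $u(y-nx)=u(y)$. Otherwise the predecessors of $f_x$ vanish at both points, and $f_x(y-nx)<0$ for large $n$.

A cortege $\cF$ exposing $F$ consists of linear functions, since $0\in F$. Its cone $\{u\ge0\}$ contains $Q$ and $-F$, and therefore contains $K$. We put
$$\cF_Q:=\{f_x\mid x\in Q\setminus F\}.$$
The next statement explains the role of $\ll$: it records precisely the priorities shared by all exposing corteges.

\begin{proposition}\label{forced}
Points $x,y\in Q\setminus F$ satisfy $x\ll y$ if and only if $f_y\prec f_x$ in every cortege exposing $F$.
\end{proposition}

\begin{proof}
\textit{Necessity} follows from \eqref{priority} and the inclusion $K\subset\{u\ge0\}$.

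\textit{Sufficiency.} Suppose that $y-nx\notin K$ for some $n$. Put $K':=K+[0,\infty)(nx-y)$ and $L:=K\cap(-K)$. An equality $k+k'+(t+t')(nx-y)=0$ with $k,k'\in K$ and $t,t'\ge0$ forces $t=t'=0$. Hence $K'\cap(-K')=L$, so $L$ is a face of $K'$. By Proposition \ref{basic}$(i)$, $L\cap Q=F$; in particular $L\ne K'$. By Gorokhovik's theorem some cortege exposes $L$ in $K'$. It exposes $F$ in $Q$ and satisfies $u(nx-y)\ge0$, which excludes $f_y\prec f_x$.
\end{proof}

It is convenient to describe well-ordered corteges by the faces they produce. A \textit{flag of length $\alpha$} is a family $(H_\beta)_{\beta\le\alpha}$ such that
$$H_0=Q,\qquad H_{\beta+1}=H_\beta\cap\ker l_\beta\ \text{ for some }l_\beta\in N(H_\beta),\qquad H_\lambda=\bigcap_{\beta<\lambda}H_\beta$$
for limit $\lambda$. The choice $l_\beta=0$ is allowed. All the sets $H_\beta$ are faces of $Q$ containing $F$.

\begin{proposition}\label{flags}
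$(i)$ Every flag satisfies $Q_\beta\subset H_\beta$ for all $\beta$.

$(ii)$ If some flag has $H_\alpha=F$, then $F$ is exposed by a well-ordered cortege of rank at most $\alpha$.

$(iii)$ If $\cF$ exposes $F$ and $\cF_Q$ is well ordered of type $\alpha$, then some flag has $H_\alpha=F$. In particular, $h(Q,F)\le\alpha$.
\end{proposition}

\begin{proof}
$(i)$ We use induction on $\beta$. If $x,y\in Q_\beta\subset H_\beta$ and $x\ll y$, then $0\le l_\beta(x)\le l_\beta(y)/n$ for all $n$ by Proposition \ref{basic}$(i)$. So $x\in H_{\beta+1}$. The limit steps are immediate.

$(ii)$ Let $J:=\{\beta<\alpha\mid H_{\beta+1}\ne H_\beta\}$. The nonempty sets $H_\beta\setminus H_{\beta+1}$, $\beta\in J$, partition $Q\setminus F$. On $H_\beta\setminus H_{\beta+1}$ the function $l_\beta$ is positive and all earlier functions vanish. Hence $(l_\beta)_{\beta\in J}$ is a cortege exposing $F$.

$(iii)$ List $\cF_Q$ in increasing order as $(l_\beta)_{\beta<\alpha}$, and put $H_\beta:=Q\cap\bigcap_{\gamma<\beta}\ker l_\gamma$. For $x\in H_\beta\setminus F$ we have $f_x=l_\gamma$ with $\gamma\ge\beta$, whence $l_\beta(x)\ge0$. So $(H_\beta)$ is a flag, and $H_\alpha=F$. The inequality follows from $(i)$.
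\end{proof}

\section{The characterization of transfinitely exposed faces by ascending chains}

In this section $X$ is a Banach space with closed unit ball $B$. A set $C\subset X$ is \textit{ideally convex} \cite{Lif} if $\sum\lambda_nx_n\in C$ whenever $(x_n)$ is a bounded sequence in $C$, $\lambda_n\ge0$ and $\sum\lambda_n=1$. When $0\in C$, the same holds for $\sum\lambda_n\le1$. Closed convex sets are ideally convex, and intersections of ideally convex sets are ideally convex.

Unlike closedness, this property passes to faces exposed by discontinuous functions. The proof of this fact begins with the usual argument for the automatic continuity of positive functionals.

\begin{proposition}\label{ideal}
Let $H\supset F$ be an ideally convex face of $Q$.

$(i)$ Each $l\in N(H)$ is bounded on $H\cap B$, and $H\cap\ker l$ is ideally convex.

$(ii)$ Suppose that a convex set $A\subset H$ meets $\ker l$ for every $l\in N(H)$. Then for every $\varepsilon>0$ there are $x\in A$ and $y\in H\cap B$ with $x\le\varepsilon y$.

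$(iii)$ For $x\in H$ the following are equivalent:
\begin{itemize}
\item[$(a)$] $x\ll y$ for some $y\in H$;
\item[$(b)$] $l(x)=0$ for all $l\in N(H)$;
\item[$(c)$] for every $k\in\N$ there is $y_k\in H\cap B$ with $x\le4^{-k}y_k$.
\end{itemize}
\end{proposition}

\begin{proof}
$(i)$ Suppose that $y_n\in H\cap B$ and $l(y_n)\ge4^n$ for all $n$. The points $y:=\sum2^{-n}y_n$ and $y-2^{-n}y_n$ belong to $H$. Thus $l(y)\ge2^n$ for all $n$, which is impossible. So $M:=\sup l(H\cap B)$ is finite.

Now let $x=\sum\lambda_nx_n$, where $\lambda_n\ge0$, $\sum\lambda_n=1$, $x_n\in H\cap\ker l$, and $\|x_n\|\le R$ with $R\ge1$. Put $t_m:=\sum_{n>m}\lambda_n$. Then $x\in H$ and $\sum_{n>m}\lambda_nx_n\in t_mR\,(H\cap B)$. Hence $0\le l(x)\le t_mRM$ for all $m$, so $l(x)=0$.

$(ii)$ On the linear span $Y$ of $H$ define
$$p(z):=\inf\{t>0\mid z\le ty\text{ for some }y\in H\cap B\}.$$
Every $z\in Y$ has the form $ty-t'y'$ with $t,t'>0$ and $y,y'\in H\cap B$, so $p$ is finite. It is sublinear because $H\cap B$ is convex.

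If the conclusion fails for $\varepsilon$, then $A$ misses the set $U:=\{z\in Y\mid p(z)<\varepsilon\}$, which is convex, algebraically open in $Y$, and contains $0$. The Hahn--Banach theorem gives a linear function $l$ on $Y$ with $l<1$ on $U$ and $l\ge1$ on $A$. If $z\in Y$ and $z\le0$, then all positive multiples of $z$ lie in $U$, so $l(z)\le0$. This applies to $z\in-H$ and to $z\in F$. Consequently any linear extension of $l$ to $X$ belongs to $N(H)$. Its kernel misses $A$, a contradiction.

$(iii)$ The implication $(a)\Rightarrow(b)$ follows from Proposition \ref{basic}$(i)$, and $(b)\Rightarrow(c)$ is $(ii)$ with $A=\{x\}$. Under $(c)$ put $y:=\sum2^{-k}y_k\in H$. Since $y-2^{-k}y_k\in H$, we get $2^kx\le2^{-k}y_k\le y$ for all $k$. Hence $x\ll y$.
\end{proof}

Suppose that $Q$ is ideally convex. By $(i)$ and induction, \textit{all members of all flags are ideally convex faces}. \textit{The same is true of all the sets $Q_\alpha$}, since at each successor step $(iii)$ gives $Q_{\alpha+1}=Q_\alpha\cap\bigcap_{l\in N(Q_\alpha)}\ker l$.

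We shall use a classical fact about orders of growth, which goes back to Hausdorff \cite{Haus}. A proof is included for completeness. For sequences $g,g':\N\to[0,\infty)$ write $g<^*g'$ if $g'(n)-g(n)\to+\infty$.

\begin{proposition}\label{growth}
The real line and every linear order of cardinality at most $\aleph_1$ are isomorphic to chains for the relation $<^*$.
\end{proposition}

\begin{proof}
For $\R$ take $g_t(n):=e^tn$. Next, let $U=\{u_i\}\ne\varnothing$ and $V=\{v_i\}$ be countable sets of sequences, listed with repetitions if necessary, such that $u_i<^*v_j$ for all $i,j$. We find $g$ strictly between $U$ and $V$. Put $\varphi_k:=\max_{i\le k}u_i$. If $V=\varnothing$, take $g(n):=n+\varphi_n(n)$. Otherwise put $\psi_k:=\min_{i\le k}v_i$, and choose $n_1<n_2<\cdots$ with $\psi_k(n)-\varphi_k(n)\ge2k$ for $n\ge n_k$. Take $g:=(\varphi_k+\psi_k)/2$ on $[n_k,n_{k+1})$, and $g:=0$ before $n_1$.

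Now enumerate the given order in type at most $\omega_1$ and place its elements one at a time, always adding the zero sequence to $U$. At each stage only countably many elements have been placed.
\end{proof}

\begin{theorem}\label{alternative}
If $Q$ is ideally convex and a cortege $\cF$ exposes $F$, then $\cF_Q$ is either well ordered or universal.
\end{theorem}

\begin{proof}
Suppose that $x_n\in Q\setminus F$ and $f_{x_{n+1}}\prec f_{x_n}$ for all $n$. Multiplying these points by small positive numbers, we may assume that $x_n\in B$. For $g:\N\to[0,\infty)$ put
$$x(g):=\sum_n2^{-n}e^{-g(n)}x_n\in Q.$$
Since $x(g)\ge\frac12e^{-g(1)}x_1$, Proposition \ref{basic}$(i)$ shows that $x(g)\notin F$.

Let $g<^*g'$ and $k\in\N$. Then $x(g)-kx(g')=\sum c_nx_n$ with $c_n:=2^{-n}(e^{-g(n)}-ke^{-g'(n)})$, and there is $m$ such that $0<c_n\le2^{-n}$ for $n\ge m$. The order of the functions $f_{x_n}$ gives
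$$u\Big(\sum_{n\le m}c_nx_n\Big)=c_mu(x_m)>0,$$
while $\sum_{n>m}c_nx_n\in Q$. So $u(x(g)-kx(g'))\ge0$ for every $k$. By \eqref{priority}, $f_{x(g)}\prec f_{x(g')}$. It remains to apply Proposition \ref{growth}.
\end{proof}

\begin{theorem}\label{criterion}
For any proper face $F$ of an ideally convex set $Q$ in a Banach space the following are equivalent:

$(a)$ $F$ is transfinitely exposed;

$(b)$ some cortege exposing $F$ is not universal;

$(c)$ there is no infinite chain $x_1\ll x_2\ll\cdots$ in $Q\setminus F$, that is, $h(Q,F)\ne\infty$.
\end{theorem}

\begin{proof}
A well-ordered set contains no copy of $\R$, so $(a)\Rightarrow(b)$. Theorem \ref{alternative} and Proposition \ref{flags}$(iii)$ give $(b)\Rightarrow(c)$.

Assume $(c)$. Build a flag by choosing, for as long as possible, a function $l_\beta\in N(H_\beta)$ which is not identically zero on $H_\beta$. The faces strictly decrease, so the process stops at an ideally convex face $H$ on which all members of $N(H)$ vanish. By Proposition \ref{ideal}$(iii)$, for each $x\in H$ there is $y\in H$ with $x\ll y$. Hence $H\subset Q_\infty=F$, and Proposition \ref{flags}$(ii)$ yields $(a)$.
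\end{proof}

We can now say exactly when the theorem of Mart\'inez-Legaz remains true with ordinals in place of integers.

\begin{corollary}\label{acc}
All proper faces of an ideally convex set $Q$ in a Banach space are transfinitely exposed if and only if $Q$ has no infinite strictly increasing sequence of faces.
\end{corollary}

\begin{proof}
\textit{Necessity.} Let $G_1\subsetneq G_2\subsetneq\cdots$ be nonempty faces, with $0\in G_1$. Their union $G$ is a face. Choose $x_n\in G_{n+1}\setminus G_n$. As $G_n$ is a face, we may shrink $x_n$ towards $0$ and assume that $x_n\in B$. For every $n$ the point $x:=\sum_j2^{-j}x_j\in Q$ has the form $2^{-n}x_n+(1-2^{-n})z_n$ with $z_n\in Q$. Hence $x\notin G$. Thus $G$ is proper and is not ideally convex. It cannot be a member of a flag, so by Proposition \ref{flags}$(iii)$ it is not transfinitely exposed.

\textit{Sufficiency.} If a proper face $F$ is not transfinitely exposed, take a chain $x_1\ll x_2\ll\cdots$ in $Q\setminus F$. Put $G_n:=\{x\in Q\mid x\le tx_n\text{ for some }t>0\}$. These sets are convex and increasing, and they are faces because all points of $Q$ are nonnegative. If $x_{n+1}\le tx_n$, then $kx_n\le tx_n$ for an integer $k>t$. This gives $x_n\le0$ and $x_n\in F$, which is false. Hence $x_{n+1}\in G_{n+1}\setminus G_n$.
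\end{proof}

\section{The characterization of closed faces by corteges of least rank}

In this section $X$ is a separable Banach space, and both $Q$ and $F$ are closed.

The proof of Theorem \ref{criterion} does not produce a short cortege. The face $Q_{\alpha+1}$ is an intersection of exposed faces of $Q_\alpha$, but these need not be closed, so the Lindel\"of property does not reduce the intersection to a countable one. We shall instead separate $Q_\alpha$ from one closed convex set at a time.

A flag $\mathbf H=(H_\beta)_{\beta\le\omega_1}$ will be called \textit{countable} if it is constant from some countable ordinal on.

\begin{proposition}\label{meet}
If $\mathbf H^n$, $n\in\N$, are countable flags, then the sets $H_\beta:=\bigcap_nH^n_\beta$ form a countable flag.
\end{proposition}

\begin{proof}
The family is constant from a countable ordinal on, and only the successor steps need verification. Let $H^n_{\beta+1}=H^n_\beta\cap\ker l^n$ with $l^n\in N(H^n_\beta)$. By Proposition \ref{ideal}$(i)$ we may assume that $l^n\le1$ on $H^n_\beta\cap B$. The series $\sum2^{-n}l^n$ converges pointwise on $H_\beta\cap B$, hence on the span of $H_\beta$. Extend its sum to a linear function $l$ on $X$. Then $l\in N(H_\beta)$, and $l$ vanishes at a point of $H_\beta$ exactly when all the $l^n$ do.
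\end{proof}

The following separation theorem is the main step. Its proof follows the scheme of successive localization familiar from the Lusin separation theorem and from Preiss's convex version of it (see \cite{Kechris}). Here a whole tree of points is localized simultaneously, and convexity is kept at every stage so that Proposition \ref{ideal}$(ii)$ can supply the next point.

\begin{theorem}\label{separation}
Let $1\le\alpha\le\omega_1$. Put $D:=Q_\alpha$ if $\alpha<\omega_1$, and $D:=Q_\infty$ if $\alpha=\omega_1$. For every closed convex set $A\subset Q\setminus D$ there is a countable flag with $A\cap H_\alpha=\varnothing$.
\end{theorem}

\begin{proof}
Let $A\subset Q$ be a closed convex set which meets $H_\alpha$ for every countable flag. We shall find a point of $A\cap D$.

\textit{Step 1: a labelled tree.} The root has label $\alpha$. A node with label $\gamma<\omega_1$ has, for each $\beta<\gamma$ and each $k\in\N$, one child with label $\beta$ and weight $4^{-k}$. A node with label $\omega_1$ has, for each $k\in\N$, one child with label $\omega_1$ and weight $4^{-k}$.

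The tree is countably infinite and each node has finitely many ancestors. So we can number the nodes $0,1,2,\ldots$ with parents preceding their children. Let $\alpha_j$ be the label of node $j$. For $j\ge1$ let $\pi(j)<j$ be its parent and $\varepsilon_j$ its weight.

\textit{Step 2: large sets.} Give $Z_n:=X\times(X^3)^n$ the maximum norm, and write its points as
$$z=(x_0;\ x_1,q_1,r_1;\ \ldots;\ x_n,q_n,r_n).$$
Say that $z$ \textit{fits} a countable flag $\mathbf H$ if $x_j\in H_{\alpha_j}$ for $0\le j\le n$. Call $R\subset Z_n$ \textit{large} if for every countable flag some point of $R$ fits it. By assumption $A\subset Z_0$ is large.

If a countable union is large, then one of its terms is large. Otherwise choose for each term a flag which none of its points fits; no point of the union fits the intersection of these flags, contrary to Proposition \ref{meet}. Since $Z_n$ is covered by countably many closed balls of any given radius, it follows that every large closed convex set has large closed convex subsets of arbitrarily small diameter.

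\textit{Step 3: the recursion.} We construct large closed convex sets $R_n\subset Z_n$ of diameter at most $2^{-n}$, with $R_0\subset A$. For $n\ge1$ we require that the projection of $R_n$ to $Z_{n-1}$ lie in $R_{n-1}$, and that all points of $R_n$ satisfy
\begin{equation}\label{link}
x_n\in Q\cap B,\qquad x_{\pi(n)}\le\varepsilon_nx_n.
\end{equation}
Step 2 provides $R_0$. Given $R_{n-1}$, put $i:=\pi(n)$ and $\beta:=\alpha_n$. For $m\in\N$ consider the closed convex set
$$S_m:=\{(z;y,q,r)\in R_{n-1}\times(Q\cap B)\times Q\times F\mid \varepsilon_ny-x_i=m(q-r)\},$$
where $x_i$ is the corresponding coordinate of $z$. By Step 2, a suitable $R_n$ exists inside some $S_m$ as soon as $\bigcup_mS_m$ is large.

To prove that it is large, fix a countable flag $\mathbf H$ and put
$$A':=\{x_i\mid z\in R_{n-1}\text{ fits }\mathbf H\}.$$
This is a convex subset of $H_{\alpha_i}\subset H_\beta$. We claim that it meets $\ker l$ for each $l\in N(H_\beta)$. If $\alpha_i<\omega_1$, let $\gamma:=\beta$. If $\alpha_i=\beta=\omega_1$, choose $\gamma<\omega_1$ with $H_\gamma=H_{\omega_1}$. In both cases $\gamma<\alpha_i$ and $H_\gamma=H_\beta$. Let $\mathbf H'$ be the countable flag which agrees with $\mathbf H$ up to and including $\gamma$, and equals $H_\gamma\cap\ker l$ afterwards. Since $R_{n-1}$ is large, one of its points fits the intersection of $\mathbf H$ and $\mathbf H'$. For this point $x_i\in A'\cap\ker l$, which proves the claim.

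Apply Proposition \ref{ideal}$(ii)$ to $A'$ and $H_\beta$. It gives a point $z\in R_{n-1}$ fitting $\mathbf H$ and a point $y\in H_\beta\cap B$ with $x_i\le\varepsilon_ny$. By \eqref{cone}, $(z;y,q,r)\in S_m$ for some $m,q,r$, and this point fits $\mathbf H$. The recursion is complete.

\textit{Step 4: the limit.} Choose $z^n\in R_n$. Fix $k$. For $n'\ge n\ge k$, the projections of $z^n$ and $z^{n'}$ to $Z_k$ belong to $R_k$ and are at distance at most $2^{-n}$. So these projections converge to a point of $R_k$, and the limits for different $k$ extend one another. We obtain points $x_0\in A$ and $x_1,x_2,\ldots$ which satisfy \eqref{link} for all $n\ge1$.

We show by induction on an arbitrary ordinal $\gamma$ that
$$x_j\in Q_\gamma\quad\text{whenever }\alpha_j\ge\gamma\text{ or }\alpha_j=\omega_1.$$
The initial and limit steps are clear. Suppose that the assertion holds for $\gamma$, and let $\alpha_j\ge\gamma+1$ or $\alpha_j=\omega_1$. Then $x_j\in Q_\gamma$. For each $k$ the node $j$ has a child $n$ of weight $4^{-k}$ whose label is $\gamma$ or $\omega_1$. For this child $x_n\in Q_\gamma\cap B$ and $x_j\le4^{-k}x_n$. Proposition \ref{ideal}$(iii)$, applied to the ideally convex face $Q_\gamma$, gives $x_j\in Q_{\gamma+1}$.

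Taking $j=0$, we conclude that $x_0\in A\cap D$.
\end{proof}

\begin{theorem}\label{main}
Let $F$ be a closed proper face of a closed convex set $Q$ in a separable Banach space, and let $h:=h(Q,F)$. Exactly one of the following holds.

$(I)$ The height $h$ is a countable ordinal, $F$ is exposed by a cortege of rank $h$, and every cortege exposing $F$ contains a subfamily of order type $h$.

$(II)$ The height is $\infty$, and every cortege exposing $F$ is universal and has cardinality $\mathfrak c$.
\end{theorem}

\begin{proof}
Let $h=\infty$. By Theorem \ref{criterion} every exposing cortege is universal, so it has at least $\mathfrak c$ members. It has at most $|X|=\mathfrak c$ members, because each of them equals $f_x$ for some $x\in X$.

Let $h\ne\infty$, so that $Q_\infty=F$. Since $F$ is closed and $X$ is separable, $Q\setminus F$ is the union of a sequence of sets $A_n$, each of which is the intersection of $Q$ with a closed ball. Apply Theorem \ref{separation} with $\alpha=\omega_1$ to every $A_n$, and intersect the resulting flags by Proposition \ref{meet}. We get a countable flag with $H_{\omega_1}=F$. Hence $H_\gamma=F$ for some $\gamma<\omega_1$, and $h\le\gamma$ by Proposition \ref{flags}$(i)$.

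Now that $1\le h<\omega_1$ is known, repeat the argument with $\alpha=h$. It gives a flag with $H_h=F$. By Proposition \ref{flags}$(ii)$, $F$ is exposed by a well-ordered cortege of some rank $\rho\le h$.

Finally, let $\cF$ be any cortege exposing $F$. By Theorem \ref{alternative} and Proposition \ref{flags}$(iii)$, either $\cF_Q$ is well ordered of type at least $h$, or it is universal. In both cases it contains a copy of $h$. In particular, $\rho=h$.
\end{proof}

Let us express the result in all three languages of \cite{Gor}. A \textit{generalized semispace} generated by a nonempty affine manifold $M\ne X$ is a maximal convex subset $S$ of $X\setminus M$. By \cite[Theorem 4.1]{GS}, such pairs $(M,S)$ are precisely the pairs $(\{u=0\},\{u>0\})$, where $u$ is a nonzero step-affine function having a zero. We give $S$ the rank of $u$. Similarly, a cortege of linear functions defines the total preorder $x\preceq y\Leftrightarrow u(y-x)\ge0$, which is compatible with the vector operations, and we give it the rank of the cortege. By \eqref{priority} these ranks do not depend on the cortege chosen.

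\begin{theorem}\label{three}
Let $Q$ be a closed convex set in a separable Banach space, let $F\subsetneq Q$ be nonempty and closed, and let $\alpha$ be a countable ordinal. The following are equivalent:

$(a)$ $F$ is a face of $Q$ and $h(Q,F)\le\alpha$;

$(b)$ $Q\subset M\cup S$ and $F=Q\cap M$ for a generalized semispace $S$, generated by $M$, whose rank is an ordinal not exceeding $\alpha$;

$(c)$ $F$ is the set of least points of $Q$ for a compatible total preorder whose rank is an ordinal not exceeding $\alpha$;

$(d)$ $F$ is exposed by a cortege whose rank is an ordinal not exceeding $\alpha$.
\end{theorem}

\begin{proof}
A nonempty set exposed by a cortege is a face \cite{Gor}, so $(a)\Leftrightarrow(d)$ follows from Theorem \ref{main}. The description of generalized semispaces quoted above gives $(b)\Leftrightarrow(d)$. Assume that $0\in F$, and let $\preceq$ be defined by $u$ as above. The point $0$ is least in $Q$ exactly when $u\ge0$ on $Q$, and in that case the least points are the zeros of $u$ in $Q$. This proves $(c)\Leftrightarrow(d)$.
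\end{proof}

In \cite{Gor} the faces reached by finitely many successive minimizations are identified with those exposed by a finite cortege. For closed faces we obtain an intrinsic test.

\begin{corollary}\label{finite}
Under the hypotheses of Theorem \ref{main}, the following are equivalent for $m\in\N$:

$(a)$ $F$ is exposed by a cortege of at most $m$ functions;

$(b)$ for all $x_0,\ldots,x_m\in Q\setminus F$, statement $(a)$ holds for $F$ as a face of $Q\cap\operatorname{aff}(F\cup\{x_0,\ldots,x_m\})$;

$(c)$ $Q\setminus F$ contains no chain $x_0\ll\cdots\ll x_m$.

In particular, an extreme point of $Q$ is the unique minimizer over $Q$ of a linear function if and only if it is an exposed point of every plane section of $Q$ passing through it.
\end{corollary}

\begin{proof}
Put $Y:=\operatorname{aff}(F\cup\{x_0,\ldots,x_m\})$, a linear subspace. Intersecting a flag with $Y$ gives a flag for $Q\cap Y$, so $(a)\Rightarrow(b)$ by Proposition \ref{flags}. If $x,y\in Q\cap Y$ and $y-nx=k(q-r)$ with $k\in\N$, $q\in Q$, $r\in F$, then $q\in Y$. So a chain $x_0\ll\cdots\ll x_m$ remains a chain for the pair $(Q\cap Y,F)$, and $(b)\Rightarrow(c)$ by Proposition \ref{forced}. Proposition \ref{basic}$(iii)$ and Theorem \ref{main} give $(c)\Rightarrow(a)$.
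\end{proof}

\section{The heights of extreme points of compact convex sets}\label{examples}

\begin{theorem}\label{realization}
Let $X$ be an infinite-dimensional Banach space, and let $\alpha$ be a nonzero countable ordinal or $\infty$. There is a compact convex set $Q\subset X$ such that $0$ is an extreme point of $Q$ and $h(Q,\{0\})=\alpha$.
\end{theorem}

\begin{proof}
Sending the unit vectors to a normalized basic sequence defines a bounded injective operator $\ell_1\to X$. It preserves compactness, extreme points and the relation $\ll$. So it is enough to work in $\ell_1$.

Let $(v_j)$ be a countable family in $\ell_1$ such that, for each $\varepsilon>0$, only finitely many $v_j$ have norm greater than $\varepsilon$. The convex set
\begin{equation}\label{hull}
Q:=\Big\{\sum\lambda_jv_j\ \Big|\ \lambda_j\ge0,\ \sum\lambda_j\le1\Big\}
\end{equation}
is compact, being a continuous image of the set of coefficients with the product topology. If only $\lambda=0$ represents the origin in \eqref{hull}, then $0$ is an extreme point.

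Let $\alpha<\omega_1$. Work in $\ell_1(\alpha)$, which embeds in $\ell_1$. For the $v_j$ take sufficiently small positive multiples of the vectors
$$e_\beta\quad(\beta<\alpha),\qquad e_\beta-ne_\gamma\quad(\beta<\gamma<\alpha,\ n\in\N).$$
Call $\beta$ the leading index of such a vector. If $\lambda\ne0$ and $\beta$ is the least leading index among the $v_j$ with $\lambda_j>0$, then the coordinates of $\sum\lambda_jv_j$ vanish before $\beta$, and the coordinate at $\beta$ is positive. So $0$ is extreme and is exposed by the cortege of coordinate functions, whence $h(Q,\{0\})\le\alpha$. On the other hand, $e_\beta-ne_\gamma\in K$ whenever $\beta<\gamma$. By Proposition \ref{forced}, applied to positive multiples of the $e_\beta$, every exposing cortege contains a copy of $\alpha$. Theorem \ref{main} now gives $h(Q,\{0\})=\alpha$.

Let $\alpha=\infty$. Put $\delta_n:=\exp(-4^n)$, and form \eqref{hull} from the vectors
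$$v_0:=e_1,\qquad v_{n,k}:=\delta_nk^{-2}(e_{n+1}-ke_n)\quad(n,k\in\N).$$
Suppose that $\lambda$ represents the origin. Put $a_0:=\lambda_0$ and $a_n:=\delta_n\sum_k\lambda_{n,k}k^{-2}$, so that $0\le a_n\le1$. The vanishing of the $n$th coordinate and the Cauchy--Schwarz inequality give
$$a_{n-1}^2=\Big(\delta_n\sum_k\lambda_{n,k}k^{-1}\Big)^2\le\delta_na_n\le\min\{\delta_n,a_n\}.$$
Hence $a_m^{2^{n-m}}\le a_{n-1}^2\le\delta_n$ for $n>m$, that is, $a_m\le\exp(-2^{n+m})$. Letting $n\to\infty$ we get $a_m=0$ for all $m$, so $\lambda=0$. Thus $0$ is extreme. The cone $K$ contains $e_1$ and all the vectors $e_{n+1}-ke_n$, and hence all the $e_n$. Suitable positive multiples of $e_1,e_2,\ldots$ therefore form an infinite ascending chain in $Q\setminus\{0\}$.
\end{proof}

The first three examples below show that completeness, closedness of $F$ and separability cannot be dropped from Theorem \ref{main}. The fourth shows that the exposing functions cannot be required to be continuous.

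\begin{example}
Let $Q$ be the set just constructed for $\alpha=\infty$, and let $c_{00}\subset\ell_1$ be the space of finitely supported sequences. The set $Q':=Q\cap c_{00}$ is closed in this separable normed space. It contains the same infinite chain, so $h(Q',\{0\})=\infty$. Since $e_n+te_i\in K$ for all $i<n$ and $t\in\R$, the cone $K$ contains every vector of $c_{00}$ whose last nonzero coordinate is positive. As $K\cap(-K)=\{0\}$, all nonzero points of $Q'$ are of this kind. The coordinate functions in reverse order thus form a countable cortege exposing $0$ in $Q'$.
\end{example}

\begin{example}\label{cube}
Regard $Q=[0,1]^{\N}$ as a compact subset of the unit ball of $\ell_1$ by means of the map $(x_n)\mapsto(2^{-n}x_n)$. Let $F$ be the face consisting of the sequences which tend to zero. All elements of $K$ have nonnegative lower limit. So $x\ll y$ implies $x\in F$, and $h(Q,F)=1$.

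Nevertheless, no countable cortege exposes $F$. Otherwise Theorem \ref{alternative} and Proposition \ref{flags}$(iii)$ would give a flag of countable length ending at $F$. Take uncountably many infinite subsets of $\N$ with pairwise finite intersections. For some $\beta$ and some $\delta>0$, infinitely many of their indicators lie in $H_\beta$ and satisfy $l_\beta\ge\delta$. The indicator $y$ of the union of $k$ of these sets differs from the sum of their indicators by an element of the span of $F$. Hence $y\in H_\beta$ by Proposition \ref{basic}$(i)$, and $l_\beta(y)\ge k\delta$. As $k$ is arbitrary, this contradicts Proposition \ref{ideal}$(i)$.
\end{example}

\begin{example}
Let $Q$ be the positive cone of $\ell_2(\Gamma)$ with $\Gamma$ uncountable, a standard example of a cone with no strictly positive functional \cite{vD}. Clearly $h(Q,\{0\})=1$. As in Example \ref{cube}, a countable exposing cortege would give infinitely many unit vectors $e_\gamma$ in some $H_\beta$ with $l_\beta(e_\gamma)\ge\delta>0$. The sum of $k$ of them divided by $\sqrt k$ lies in $H_\beta\cap B$, and $l_\beta$ is at least $\delta\sqrt k$ there. This is again impossible.
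\end{example}

\begin{example}
Let $(w_j)$ be a linearly independent sequence which is dense in the unit sphere of $\ell_1$. We use a standard rescaling. Choose $c_j>0$ recursively, decreasing so fast that for every $n$
$$\sum_{j>n}c_j<\min\Big\{\Big\|\sum_{j\le n}\lambda_jc_jw_j\Big\|\ \Big|\ \tfrac1n\le\max_{j\le n}|\lambda_j|\le1\Big\}.$$
With $v_j:=c_jw_j$, the map $\lambda\mapsto\sum\lambda_jv_j$ is then injective on $\ell_1$. So the function $\sum\lambda_jv_j\mapsto\sum\lambda_j$ is well defined, and any linear extension of it exposes $0$ in the compact set \eqref{hull}. Here the height is $1$, but $K$ is dense, so no nonzero continuous linear function is nonnegative on $Q$.
\end{example}

\section*{Conclusion}

For closed faces of closed convex sets in separable Banach spaces, Theorem \ref{main} turns the existence theorem of \cite{Gor} into a minimax statement. If any exposing cortege has fewer than $\mathfrak c$ members, then there is a countable well-ordered one, and its least possible rank is the height of $\ll$. By Theorem \ref{realization}, no smaller list of ranks suffices, and the corteges which are not well ordered cannot be avoided even for compact sets.

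Under the continuum hypothesis, any two exposing corteges in case $(II)$ embed in each other as ordered sets. The least rank up to mutual embeddability is then determined in both cases. For faces which are not closed, Theorem \ref{criterion} still decides whether a well-ordered exposing cortege exists. Its least rank can exceed the height, as Example \ref{cube} shows, and we do not have a formula for it.

\begin{thebibliography}{99}

\bibitem{GS}
Gorokhovik, V.V., Shinkevich, E.A.: Geometric structure and classification of infinite-dimensional halfspaces. Banach Center Publications 53, 121--138 (2000)

\bibitem{Gor}
Gorokhovik, V.V.: Characterizations of faces of convex sets in infinite-dimensional vector spaces. arXiv:2506.08742 (2025)

\bibitem{ML}
Mart\'inez-Legaz, J.-E.: Lexicographical characterization of the faces of convex sets. Acta Math. Vietnam. 22(1), 207--211 (1997)

\bibitem{DR}
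D\'iaz Mill\'an, R., Roshchina, V.: The intrinsic core and minimal faces of convex sets in general vector spaces. Set-Valued Var. Anal. 31, Article 14 (2023)

\bibitem{HW}
Hausner, M., Wendel, J.G.: Ordered vector spaces. Proc. Amer. Math. Soc. 3, 977--982 (1952)

\bibitem{Klee}
Klee, V.L.: The structure of semispaces. Math. Scand. 4, 54--64 (1956)

\bibitem{Scott}
Scott, M.S.: Convexity from order: a theory of faces and generalized separation. arXiv:2609.05775 (2026)

\bibitem{DW}
Drusvyatskiy, D., Wolkowicz, H.: The many faces of degeneracy in conic optimization. arXiv:1706.03705 (2017)

\bibitem{Moore}
Moore, C.E.: Concrete semispaces and lexicographic separation of convex sets. Pacific J. Math. 44(2), 659--670 (1973)

\bibitem{vD}
van Dobben de Bruyn, J.: Tensor products of convex cones, Part I: Mapping properties, faces, and semisimplicity. arXiv:2009.11836 (2020)

\bibitem{CCK}
Choquet, G., Corson, H., Klee, V.: Exposed points of convex sets. Pacific J. Math. 17(1), 33--43 (1966)

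\bibitem{Lif}
Lifshits, E.A.: Ideally convex sets. Funct. Anal. Appl. 4, 330--331 (1970)

\bibitem{Haus}
Hausdorff, F.: Die Graduierung nach dem Endverlauf. Abh. K\"onigl. S\"achs. Ges. Wiss., Math.-Phys. Kl. 31, 295--334 (1909)

\bibitem{Kechris}
Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)

\end{thebibliography}
\end{document}
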